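# Linear Speedup with Strategic Users under Gaussian Privacy Noise: A Placebo Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A fusion center buys $T$ rounds of stochastic gradients from $K$ users who share a data distribution and do not collude. A gradient costs a user $c$, cannot be verified, and can be fabricated from the models he has seen. The center has no data and can pay only bounded rewards. We show that, in equilibrium, she can still run any first-order algorithm with gradient variance of order $1/K$. She trains a second, placebo model on a secretly tilted objective, conceals which model each user serves, and pays after training.

Suppose that the noise is Gaussian with known isotropic covariance, and that the initial gradient has a known, sufficiently wide Gaussian prior independent of the rest of the objective. Then honest play is an exact Bayes–Nash equilibrium, with total rewards of at most $100cT$ per user in every dimension. Suppose instead that the noise also contains a bounded term of unknown law, and that the initial gradient merely has a conditional density. Then a variant makes honest play an approximate equilibrium for large $K$ and $T$.

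Some secrecy is necessary. On a Gaussian quadratic problem with fixed dimension and reward cap, a center who keeps the users' models up to date obtains only $O(K+T\sqrt K)$ of the $KT$ available gradients in any exact equilibrium.

## 1 Introduction

The main promise of distributed learning is linear speedup: $K$ users reduce the variance of a gradient by a factor of $K$. When gradients are costly and unverifiable, this requires that the users prefer computing them to inventing them.

The paper [1] treats this problem as a repeated game between a fusion center (FC, "she") and each user ("he"). The FC may reward but not fine. She classifies reports as informative or uninformative and responds with a zero-determinant strategy. The analysis assumes that defectors send zero-mean noise and that the estimated gradient is large relative to the noise. Its authors note that vanishing gradients threaten their classifier.

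The difficulty goes beyond the choice of classifier. An accurate model tells a user what a real gradient should look like, so successful learning erodes the FC's ability to monitor. We ask whether linear speedup is compatible with bounded rewards when users may fabricate in any way they like.

**Challenges and Contributions.** An adaptive algorithm must send users its iterates, and these leak the other users' data. A user can also compute some gradients, extrapolate from them, and stop once he believes that he is not being tested.

We address both problems with a *placebo*: a copy of the algorithm that runs on the objective plus a secret linear term of size about $1/\sqrt T$. The other users' reports reveal only the tilted objective. To learn about the tilt, a user needs gradients of his own, and even $T$ of them cannot assure him that the tilt is zero. Our results are as follows.

- Under Gaussian noise and a wide Gaussian prior on the initial gradient, every first-order algorithm can be implemented in exact equilibrium, with linear speedup and constant pay per gradient. No convexity is needed, and deviations are unrestricted (Theorem 1 and Corollary 1).
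- If bounded data noise is added to the Gaussian noise, the FC needs to know neither its law nor the prior. For large $K$ and $T$, and priors with a conditional density, a deviation gains at most an arbitrarily small fraction of the sampling cost (Theorem 2).
- On a Gaussian quadratic problem, every mechanism with bounded rewards and linear speedup must keep the users' estimation error at $\Omega(1/T)$ for a constant fraction of training. This matches the squared size of our tilt (Theorem 3 and Corollary 2).

The positive results concern the honest equilibrium, and other equilibria may exist. Appendix A discusses related work. Appendices B–D contain the proofs.

## 2 Distributed Learning with Unverifiable Gradients as a Dynamic Game

The FC wants to minimize a differentiable function $F:\mathbb R^d\to\mathbb R$, starting from a fixed point $\theta_1$.

**Stage Game: Actions and Payoffs.** In round $t\le T$, the FC sends user $k$ a query $\theta_{k,t}$. He privately chooses whether to pay $c>0$ for the signal

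$$X_{k,t}=\nabla F(\theta_{k,t})+\Delta_{k,t}+W_{k,t}. \tag{1}$$

We write $b_{k,t}=1$ if he does and $b_{k,t}=0$ otherwise. The privacy noise is $W_{k,t}\sim\mathcal N(0,I)$, which fixes our units. The data noise $\Delta_{k,t}$ has a law $Q_{\theta_{k,t}}$ with mean zero, supported in the ball of radius $\ell$. Both are drawn afresh and independently. The user has access to his data only through (1). We call the case $\ell=0$ the *Gaussian model*.

The user then sends any report $Y_{k,t}\in\mathbb R^d$. He is *honest* if he always buys the signal and reports it unchanged. His total reward $\Pi_k$ must lie in $[0,rT]$, and his payoff is

$$\mathcal U_k=\mathbb E\Big[\Pi_k-c\sum_t b_{k,t}\Big].$$

**Information and Strategies.** Write

$$F(\theta)=G(\theta)+\langle w,\theta\rangle,\qquad w=\nabla F(\theta_1),\qquad \nabla G(\theta_1)=0.$$

The users have a common prior on $(G,Q,w)$. They may even be told $G$ and $Q$, which our mechanisms never use. They do not communicate with one another. A strategy is any randomized measurable function of the user's history.

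The FC has no data, and she commits to her mechanism in advance. A strategy profile is a *$\gamma$-equilibrium* if no unilateral deviation gains more than $\gamma cT$. For $\gamma=0$ this is a Bayes–Nash equilibrium.

A *first-order algorithm* $\mathcal A$ is any randomized measurable rule that chooses $\theta_{t+1}$ from gradient estimates $Z_1,\dots,Z_t$ and produces an output after round $T$.

## 3 First-Order Methods with a Secret Placebo

In this section we work under the following assumption.

**Assumption 1.** *We have $\ell=0$, and $w\sim\mathcal N(0,I/\kappa)$ is independent of $G$. The FC knows $\kappa$, and $0<\kappa\le\sqrt T/6$.*

Thus the users' prior knowledge of the initial gradient is worth $\kappa$ signals. The law of $G$ is arbitrary.

> **Algorithm 1: One group of $M\ge2$ users, with placebo probability $\delta\in(0,1]$**
>
> 1. With probability $\delta$, secretly designate the group as a placebo. In that case draw $u$ uniformly from the unit sphere and $\xi\sim\mathcal N(0,1/T)$ independently, and set $v=\xi u$. Otherwise set $v=0$.
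> 2. For $t=1,\dots,T$, send the query $\theta_t$ of $\mathcal A$ to the group. Privately draw $\Upsilon_t\sim\mathcal N(0,I)$, and give $\mathcal A$ the estimate
> $$Z_t=\frac1M\Big(\sum_{j=1}^M Y_{j,t}+(M-1)v+\Upsilon_t\Big). \tag{2}$$
> 3. After round $T$, pay the rewards (5) if the group is a placebo. Otherwise pay nothing.

### 3.1 What a User Can Learn about the Tilt

Fix a user $k$ with an arbitrary strategy, and let the others be honest. Define

$$h=w+v,\qquad A_t=\Upsilon_t+\sum_{j\ne k}W_{j,t},\qquad U_t=v-W_{k,t}.$$

Then

$$Z_t=\frac{Y_{k,t}+(M-1)(\nabla G(\theta_t)+h)+A_t}{M},\qquad X_{k,t}=\nabla G(\theta_t)+h-U_t. \tag{3}$$

The factor $M-1$ in (2) ensures that, apart from his own reports, $w$ and $v$ enter the trajectory only through $h$. This holds for every algorithm and every $G$.

Let $\mathcal F_t$ be generated by $G$, $h$, $A_1,\dots,A_T$, the random seeds of the user and of $\mathcal A$, and those $U_s$ with $s\le t$ that he has bought. By (3) and induction, $\mathcal F_t$ determines his first $t$ reports, $\theta_{t+1}$ and $b_{k,t+1}$, through maps that do not involve $v$. Put

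$$n_t=\sum_{s\le t}b_{k,s},\qquad S_t=\kappa h+\sum_{s\le t}b_{k,s}U_s,\qquad T'=T+\kappa.$$

Let $\mathbb P_1$ be the law of the game given that the group is a placebo, and $\mathbb P_0$ the law given that it is not.

**Lemma 1.** *Under Assumption 1, the following hold for every strategy.*

*(i) Under $\mathbb P_1$ and given $\mathcal F_t$, the direction $u$ has a positive density with respect to the uniform law. Given also $u$,*
$$\xi\sim\mathcal N\Big(\frac{\langle u,S_t\rangle}{T'+n_t},\ \frac1{T'+n_t}\Big).$$

*(ii) $\mathbb P_0\le\frac32\mathbb P_1$ on $\mathcal F_T$.*

Part (ii) says that no history, however unlikely, reduces the user's odds of being in a placebo by more than a factor of $3/2$. This is what makes an exact equilibrium possible.

### 3.2 Rewards for the Placebo Group

Index the users cyclically, and compare user $k$ with the reference $R_t=Y_{k+1,t}-\Upsilon_t$. Subtracting $\Upsilon_t$ makes the noise in the reference independent of the noise in the trajectory. Define

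$$D_t=\Big\langle u,\ \kappa R_1+\sum_{s\le t}(R_s-Y_{k,s})\Big\rangle-T\xi,\qquad \sigma_t=\exp\Big(-\frac{D_t^2}{8T}\Big). \tag{4}$$

In a placebo group the reward is

$$\Pi_k=\frac c\delta\Big(49T\sigma_T+\sum_{t=1}^T\sigma_t\Big). \tag{5}$$

A user paid simply for agreeing with a peer would shrink his report toward what he already expects. The terms $\kappa R_1$ and $-T\xi$ cancel this shrinkage exactly.

**Lemma 2.** *Under Assumption 1, every strategy satisfies $\mathbb E_1[\sigma_t\mid\mathcal F_t,u]\le f_t(n_t)$, where*

$$f_t(n)=\sqrt{\frac{4T}{4T+V_t(n)}},\qquad V_t(n)=\frac{(T'+t)^2}{T'+n}+2(t+2\kappa+\kappa^2).$$

*Honest play attains equality for every $t$.*

The bound depends on the user's behavior only through the number of signals he has bought. Neither fabrication nor steering the algorithm can raise it.

### 3.3 Equilibrium and Convergence Results

**Theorem 1.** *Under Assumption 1, run Algorithm 1 with any first-order algorithm.*

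*(i) If the other users are honest, every strategy of user $k$ satisfies*
$$\mathcal U_k\le\mathcal U_k^{\rm honest}-\frac c5\,\mathbb E[T-n_T].$$
*Every best response is honest almost surely. In particular, honest play is a Bayes–Nash equilibrium.*

*(ii) Rewards lie in $[0,50cT/\delta]$. Under honest play, each user's expected reward lies in $[33cT,50cT]$.*

*(iii) Under honest play in a non-placebo group, conditionally on $F$, the errors $Z_t-\nabla F(\theta_t)$ are i.i.d. $\mathcal N\big(0,\frac{M+1}{M^2}I\big)$.*

If the FC must broadcast a single model, she takes $M=K$ and obtains an untilted run with probability $1-\delta$. With two models she obtains one with certainty.

**Corollary 1.** *Under Assumption 1, let $K\ge4$ be even and $r\ge100c$. Split the users into two equal groups that run separate copies of $\mathcal A$. Make exactly one group the placebo by a secret fair coin, and return the output of the other. Then honest play is a Bayes–Nash equilibrium, and the returned run receives unbiased gradients with covariance at most $(3/K)I$.*

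*In particular, for every $L$-smooth realization of $F$ that is bounded below, SGD with step size $0<\eta\le1/L$ satisfies*
$$\mathbb E\Big[\frac1T\sum_{t=1}^T\|\nabla F(\theta_t)\|^2\ \Big|\ F\Big]\le\frac{2(F(\theta_1)-\inf F)}{\eta T}+\frac{3L\eta d}{K}.$$

No lower bound on the gradient norm is needed. Guarantees for accelerated, adaptive or projected methods with this gradient oracle transfer in the same way.

**Remark 1.** A flat wage of $cT$ may be added to every reward. It changes no incentive and ensures that an honest user never loses money.

## 4 Unknown Noise Distributions and Priors

We now allow data noise whose law is unknown and varies with the query. The FC knows only the bound $\ell$.

**Assumption 2.** *Conditionally on $(G,Q)$, the vector $w$ has a Lebesgue density.*

A user who knows $Q$ may extract more from a signal than a linear statistic does. The FC therefore learns the efficient statistic from his peers.

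Fix a unit vector $e$, and let $\partial$ denote the derivative along $e$. For the density $q$ of an admissible noise $\Delta+W$, define

$$\phi_q=-\partial\log q,\qquad I_q=\mathbb E_q\phi_q^2.$$

**Lemma 3.** *For every $\alpha\in(0,1]$, $\ell$ and $d$, there are an integer $m\ge\alpha^{-2}$ and a rule with the following properties. From $m$ points of $\mathbb R^d$ it returns a number $\hat I\in[0,1]$ and a translate $\hat\phi$ of some admissible $\phi_{q'}$. Translating the points translates $\hat\phi$ and leaves $\hat I$ unchanged. If the points are i.i.d. with density $q(\cdot-g)$ for an admissible $q$, then*
$$\mathbb E\|\hat\phi(g+\cdot)-\phi_q\|_{L^2(q)}^2\le\alpha^2,\qquad \mathbb E|\hat I-I_q|\le\alpha.$$

**The Adaptive Mechanism.** Use two groups of $M=K/2\ge2m+1$ users, as in Corollary 1, and use (2) with $\Upsilon_t=0$. In the placebo group, let $v=\xi\tau e$, where $\xi=\pm1$ is a fair sign and $\tau=\alpha/\sqrt T$.

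For each user $k$, fix two disjoint sets of $m$ other users in his group. In round $t$, apply Lemma 3 to the reports of the first set, obtaining $\hat\phi_t$ and $\hat I_t$. With $\mathcal C$ the second set, put

$$\chi_t=\frac1m\sum_{j\in\mathcal C}\hat\phi_t(Y_{j,t})-\hat\phi_t(Y_{k,t}-v),\qquad \hat p=\tau\sum_{t=1}^T\chi_t.$$

Let $\psi$ clip its argument to $[-1,1]$. Only the placebo group is paid, and user $k$ in that group receives

$$\Pi_k=\frac{4(1+\ell^2)c}{\tau^2}\Big(5-(\xi-\psi(\hat p))^2-\tau^2\sum_{t=1}^T\hat I_t\Big). \tag{6}$$

The quadratic term rewards information about $\xi$. The last term removes the benefit of steering the algorithm toward queries with more informative signals.

**Theorem 2.** *For every $\ell\ge0$, $d\ge1$ and $\gamma\in(0,1)$, there are $\alpha=\alpha(\ell,\gamma)$ and $K_0=K_0(\ell,d,\gamma)$ such that the following hold for every even $K\ge K_0$ and every first-order algorithm $\mathcal A$.*

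*(i) Rewards lie in $[0,C_\ell cT/\gamma^2]$, where $C_\ell$ depends only on $\ell$.*

*(ii) Under honest play, the output has exactly the law of $\mathcal A$ run on averages of $K/2$ honest signals.*

*(iii) For every prior satisfying Assumption 2 there is a $T_0$, independent of $K$ and $\mathcal A$, such that for $T\ge T_0$ every unilateral deviation from honest play satisfies*
$$\mathcal U_k\le\mathcal U_k^{\rm honest}-c\,\mathbb E[T-n_T]+\gamma cT.$$

Thus honest play is a $\gamma$-equilibrium, and a profitable deviation skips at most $\gamma T$ signals in expectation. The reward bound is independent of $d$, but our $K_0$ may grow very quickly with $d$.

## 5 The Impact of Disclosure on Incentives

We next show that the FC cannot dispense with secrecy. Let $\ell=0$, $\theta_1=0$ and

$$F(\theta)=\tfrac12\|\theta\|^2-\langle\mu,\theta\rangle,\qquad \mu\sim\mathcal N(0,I/\kappa). \tag{7}$$

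The mechanism may now use arbitrary private messages and interim payments, provided that each user's total reward lies in $[0,rT]$. We use the following notation.

- $\lambda=r/c$ is the ratio of the reward cap to the cost.
- $N_t$ is the expected total number of signals bought in the first $t$ rounds.
- $\varepsilon$ is the mean squared error of the FC's final estimate of $\mu$.
- $\mathcal E_t=\frac1K\sum_k\mathbb E\|\tilde\theta_k-\mu\|^2$, where $\tilde\theta_k$ is any estimate that user $k$ can compute on receiving his messages in round $t+1$. His query is one example.

**Theorem 3.** *For problem (7), every $\gamma$-equilibrium of every mechanism satisfies, for $0\le t<T$,*
$$N_T\le N_t+\frac{\lambda^2}{4}KT^2\mathcal E_t+2\gamma KT,\qquad \varepsilon\ge\frac d{\kappa+N_T}.$$

**Corollary 2.** *Consider problem (7), and let $C\ge1$.*

*(i) Suppose that the FC broadcasts the iterates of SGD on the average report, with known positive step sizes, and that $T$ is even. If $K>\lambda^2d$, no reward rule makes honest play an exact equilibrium.*

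*(ii) Suppose that, in an exact equilibrium, the users' models are up to date: $\mathcal E_t\le Cd/N_t$ whenever $t<T$ and $N_t>0$. Then $N_T\le2K+\lambda T\sqrt{CdK}$.*

*(iii) Suppose that a $\gamma$-equilibrium achieves $\varepsilon\le Cd/(KT)$, where $\gamma\le1/(8C)$ and $\kappa\le KT/(4C)$. Then $\mathcal E_t\ge1/(C\lambda^2T)$ for every $t\le T/(4C)$.*

Part (i) covers zero-determinant reward rules. It does not contradict [1], where users have fewer deviations.

For comparison with (iii), apply Corollary 1 to the update $\theta_{t+1}=\theta_t-Z_t/t$. The final error is at most $3d/(KT)$, and the queries have $\mathcal E_t\le3d/(Kt)+1/(2T)$. For $\lambda=100$, the additional error of order $1/T$ is therefore the smallest that can hold uniformly in $K$, up to a constant.

## 6 Future Directions

Under Gaussian privacy noise, a secret tilt allows an arbitrary first-order method to retain linear speedup with bounded rewards. Our results assume homogeneous data, no collusion, and payment after training. They do not exclude uninformative equilibria. It would be useful to make honest play the only equilibrium under the same reward cap, and to obtain a polynomial bound on $K_0$ in Theorem 2.

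## Appendix A: Related Work

**Strategic gradient methods.** Besides [1], Akbay and Tepedelenlioglu [3] study costly gradients, using output agreement to induce a choice of minibatch size. The mechanisms of [6, 9, 10] deter manipulations such as scaling a gradient or adding noise, and they do so by charging the users. Our users may skip computation adaptively and fabricate from the whole trajectory, while rewards remain nonnegative and bounded independently of $K$.

**Elicitation without verification.** Comparison with peers goes back to [15], and [4, 5] use it to induce costly effort. Chen, Zhu and Kandasamy [8] handle arbitrary fabrication in one-shot normal mean estimation, with data as the reward. Their Gaussian posterior argument is the closest precedent for Lemma 2. Witt et al. [19] treat federated learning through tasks drawn independently from a common prior. In our setting all rounds concern one objective, which the iterates gradually reveal.

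**Borrowed ideas.** Rahman [16] motivates a costly monitor through secret randomization, and [20] uses sentinel tasks to sustain effort. The placebo applies this principle to a test that must remain hidden along an entire adaptive trajectory. Random linear tilts appear in private learning [7], and the value of delaying information appears in [2]. Adding and subtracting $\Upsilon_t$ is Gaussian data fission [13]. Lemma 3 is a version of adaptive estimation [17], proved by score matching [12]. The deviation in Theorem 3 is a disguised free-rider attack [11, 14], and bounding incentives by statistical detectability is familiar from repeated games [18].

## Appendix B: Proofs for Section 3

**Proof of Lemma 1.** Given $v$, the variables $h\sim\mathcal N(v,I/\kappa)$ and $U_s\sim\mathcal N(v,I)$ are independent. They are also independent of the remaining generators of $\mathcal F_t$, whose law does not depend on $v$. Each $b_{k,s}$ is $\mathcal F_{s-1}$-measurable. Multiplying the successive conditional densities, the likelihood ratio on $\mathcal F_t$ of tilt $\xi u$ against tilt $0$ is

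$$\exp\Big(\xi\langle u,S_t\rangle-\tfrac12(\kappa+n_t)\xi^2\Big).$$

Multiplying by the $\mathcal N(0,1/T)$ density of $\xi$ gives the stated posterior. Integrating over $\xi$ gives

$$\sqrt{\frac T{T'+n_t}}\ \exp\Big(\frac{\langle u,S_t\rangle^2}{2(T'+n_t)}\Big)\ \ge\ \sqrt{\frac T{2T+\kappa}}\ \ge\ \frac23.$$

The left side is proportional to the posterior density of $u$, which proves (i). Its average over uniform $u$ is $d\mathbb P_1/d\mathbb P_0$ on $\mathcal F_t$, which proves (ii). ∎

**Proof of Lemma 2.** Let $B_s=W_{k+1,s}-\Upsilon_s$. The pairs $(A_s,B_s)$ are jointly Gaussian and independent across rounds, and $\operatorname{Cov}(A_s,B_s)=I-I=0$. Hence the $B_s$ are i.i.d. $\mathcal N(0,2I)$ and independent of $(\mathcal F_T,u,\xi)$.

We have $R_s=\nabla G(\theta_s)+h-v+B_s$ and $\nabla G(\theta_1)=0$. Define the $\mathcal F_t$-measurable vector

$$\hat S_t=\kappa h+\sum_{s\le t}\big(\nabla G(\theta_s)+h-Y_{k,s}\big).$$

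Substituting into (4),

$$D_t=\langle u,\hat S_t\rangle-(T'+t)\xi+\Big\langle u,\ \kappa B_1+\sum_{s\le t}B_s\Big\rangle.$$

The last term has variance $2((1+\kappa)^2+t-1)=2(t+2\kappa+\kappa^2)$. By Lemma 1, given $\mathcal F_t$ and $u$, the variable $D_t$ is Gaussian with variance $V_t(n_t)$ and mean

$$a_t=\Big\langle u,\ \hat S_t-\frac{T'+t}{T'+n_t}S_t\Big\rangle.$$

A Gaussian integral now gives

$$\mathbb E_1[\sigma_t\mid\mathcal F_t,u]=f_t(n_t)\exp\Big(-\frac{a_t^2}{2(4T+V_t(n_t))}\Big). \tag{8}$$

Under honest play, $n_t=t$, and (3) gives $\hat S_t=S_t$. Thus $a_t=0$. ∎

**Proof of Theorem 1.** Each $f_t$ is increasing. It is also concave, because $f_t^2$ has the form $ax/(bx+b')$ with $x=T'+n$ and positive constants $a,b,b'$. Assumption 1 gives

$$V_t(t)\le V_T(T)=4T+5\kappa+2\kappa^2\le5T.$$

Consequently $f_t(t)\ge2/3$. Since $V_T'(T)=-1$,

$$f_T'(T)=\tfrac12(4T)^{1/2}\big(4T+V_T(T)\big)^{-3/2}\ge\frac1{27T}.$$

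Concavity yields $f_T(T)-f_T(n)\ge(T-n)/(27T)$ for $n\le T$.

The expected reward is $c\,\mathbb E_1[49T\sigma_T+\sum_t\sigma_t]$. By Lemma 2, a deviation lowers it by at least $\frac{49}{27}c\,\mathbb E_1[T-n_T]$. The deviation saves $c\,\mathbb E[T-n_T]$ in costs. Lemma 1(ii) gives $\mathbb E_1[T-n_T]\ge\frac23\mathbb E[T-n_T]$. The net loss is therefore at least

$$\Big(\frac{98}{81}-1\Big)c\,\mathbb E[T-n_T]\ge\frac c5\,\mathbb E[T-n_T].$$

A best response must thus have $n_T=T$ almost surely. By (8), it must also satisfy $\langle u,\hat S_t-S_t\rangle=0$ for every $t$, $\mathbb P_1$-almost surely. Since $u$ has a conditional density, $\hat S_t=S_t$ holds $\mathbb P_1$-almost surely. By Lemma 1(ii) it holds $\mathbb P_0$-almost surely as well. Taking differences in $t$ gives $Y_{k,t}=X_{k,t}$, which proves (i).

Part (ii) follows from $0\le\sigma_t\le1$ and $f_t(t)\ge2/3$. Part (iii) follows from (2) with $v=0$. ∎

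**Proof of Corollary 1.** A user's messages and reward involve only his own group. He therefore faces Algorithm 1 with $M=K/2$ and $\delta=1/2$, and $(M+1)/M^2\le3/K$. For SGD, smoothness gives, conditionally on $F$,

$$\mathbb EF(\theta_{t+1})\le\mathbb EF(\theta_t)-\frac\eta2\,\mathbb E\|\nabla F(\theta_t)\|^2+\frac{3L\eta^2d}{2K}.$$

Summing over $t$ proves the bound. ∎

## Appendix C: Proofs for Section 4

In this appendix, constants in $O(\cdot)$ depend only on $\ell$. Differentiating the Gaussian convolution gives

$$\phi_q(x)=\langle e,x\rangle-\mathbb E\big[\langle e,\Delta\rangle\mid\Delta+W=x\big]=\mathbb E\big[\langle e,W\rangle\mid\Delta+W=x\big].$$

The first and second derivatives of $\mathbb E[\langle e,\Delta\rangle\mid\Delta+W=x]$ are conditional second and third central moments of $\Delta$. Hence, uniformly in $x$ and in admissible $q$,

$$|\phi_q(x)-\langle e,x\rangle|\le\ell,\qquad \|\nabla\phi_q\|=O(1),\qquad \|\nabla\partial\phi_q\|=O(1). \tag{9}$$

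Integration by parts gives $\mathbb E_q[\partial\varphi]=\mathbb E_q[\varphi\phi_q]$ for smooth Lipschitz $\varphi$. Taking $\varphi=\langle e,\cdot\rangle$ and applying Cauchy–Schwarz gives the lower bound below, and Jensen's inequality gives the upper bound:

$$\frac1{1+\ell^2}\le I_q\le1. \tag{10}$$

**Proof of Lemma 3.** Fix $\beta>0$. The functions $\phi_q-\langle e,\cdot\rangle$ are uniformly bounded and uniformly Lipschitz, and the admissible densities are uniformly tight. By the Arzelà–Ascoli theorem on a large ball, there is a finite family $\mathcal H$ of admissible functions $\phi_{q'}$ such that every $\phi_q$ is within $\beta$ of some member in $L^2(q)$.

For $\varphi\in\mathcal H$, integration by parts gives

$$J_q(\varphi):=\mathbb E_q[\varphi^2-2\partial\varphi]=\|\varphi-\phi_q\|_{L^2(q)}^2-I_q.$$

Given points $x_1,\dots,x_m$ with mean $\bar x$, let $\hat J(\varphi)$ be the average of $\varphi^2-2\partial\varphi$ over the points $x_i-\bar x$. Set $\zeta=\max_{\mathcal H}|\hat J-J_q|$.

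By (9), the integrand has variance $O(1)$ under $q$. Its values at $x$ and $y$ differ by $O((1+\|x\|+\|y\|)\|x-y\|)$. Also, $\mathbb E\|\bar x-g\|^2\le(d+\ell^2)/m$. Since $\mathcal H$ is finite, $\mathbb E\zeta\to0$ as $m\to\infty$, uniformly in $q$ and $g$.

Let $\varphi^*$ minimize $\hat J$, with ties broken in a fixed order. Return $\hat\phi=\varphi^*(\cdot-\bar x)$, and let $\hat I$ be $-\hat J(\varphi^*)$ clipped to $[0,1]$. This rule has the required translation properties, and

$$\|\varphi^*-\phi_q\|_{L^2(q)}^2\le\beta^2+2\zeta,\qquad |\hat I-I_q|\le\beta^2+\zeta,\qquad \|\hat\phi(g+\cdot)-\varphi^*\|_\infty=O(\|\bar x-g\|).$$

Choosing $\beta$ small and then $m$ large completes the proof. ∎

**Proof of Theorem 2.** Part (ii) is immediate. The bracket in (6) lies in $[0,5]$, so rewards are nonnegative and $O(cT/\alpha^2)$. We will take $\alpha$ to be $\gamma$ times a small constant depending on $\ell$, and $K_0=4m+2$. This gives (i).

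For (iii), fix user $k$ and let the others be honest. Write the bracket in (6) as $4+\Phi$, where

$$\Phi=2\xi\psi(\hat p)-\psi(\hat p)^2-\tau^2\sum_t\hat I_t.$$

Let $q_t$ be the noise density at $\theta_t$. Put $I_t=I_{q_t}$ and $\epsilon_{j,t}=\Delta_{j,t}+W_{j,t}$. We use $\tau\le\alpha$ and $T\tau^2=\alpha^2$ throughout.

*Step 1: An auxiliary game.* Draw $(G,Q,h)$ from the prior, independently of the FC's secret choices, and set $w=h-v$, where $v$ is the tilt of user $k$'s group. Steps 1–3 take place in this game.

Generate the peers' noise from independent seeds drawn in advance. Let $\mathcal F_T$ be generated by $G,Q,h$, these seeds, the seeds of user $k$ and of $\mathcal A$, and the signals that user $k$ buys. As in (3), these determine the queries and his reports through maps that do not involve $v$.

Let $\varphi_t$ be the function that the rule of Lemma 3 returns on the noise vectors of the first peer set. By the translation property,

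$$\chi_t=\frac1m\sum_{j\in\mathcal C}\varphi_t(\epsilon_{j,t})-\varphi_t\big(Y_{k,t}-\nabla G(\theta_t)-h\big). \tag{11}$$

Thus $\hat p$ is $\mathcal F_T$-measurable. The peers' noise is fresh given the past play. For every strategy of user $k$, Lemma 3 therefore gives

$$\tau^2\,\mathbb E_1\sum_t|\hat I_t-I_t|\le\alpha^3. \tag{12}$$

*Step 2: An upper bound for every strategy.* Let $\mathbb P_v$ be the law on $\mathcal F_T$ given tilt $v$. A purchased signal reveals $\epsilon_{k,t}-v$. For $v=\pm\tau e$, Taylor's theorem and (9) give

$$\mathrm{KL}\big(q(\cdot+v)\,\|\,q\big)=\mathbb E_q[\log q(\epsilon)-\log q(\epsilon-v)]=\tfrac12\tau^2I_q+O(\tau^3).$$

By the chain rule for relative entropy,

$$\mathrm{KL}(\mathbb P_v\|\mathbb P_0)=\tfrac12\tau^2\,\mathbb E_v\sum_tb_{k,t}I_t+O(\alpha^3). \tag{13}$$

Let $p=\mathbb E_1[\xi\mid\mathcal F_T]$. By Pinsker's inequality, $\mathbb E_1p^2$ is at most twice the mutual information between $\xi$ and $\mathcal F_T$. That mutual information is at most the average of (13) over the two signs. Moreover,

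$$\mathbb E_1\big[2\xi\psi(\hat p)-\psi(\hat p)^2\mid\mathcal F_T\big]=2p\,\psi(\hat p)-\psi(\hat p)^2\le p^2.$$

Combining these facts with (10) and (12),

$$\mathbb E_1\Phi\le-\tau^2\,\mathbb E_1\sum_t(1-b_{k,t})I_t+O(\alpha^3)\le-\frac{\tau^2\,\mathbb E_1[T-n_T]}{1+\ell^2}+O(\alpha^3). \tag{14}$$

Pinsker's inequality and (13) also show that $\mathbb P_1$ and $\mathbb P_0$ are within $O(\alpha)$ in total variation on $\mathcal F_T$. Hence

$$\mathbb E_1[T-n_T]\ge\mathbb E[T-n_T]-O(\alpha T). \tag{15}$$

*Step 3: A lower bound for honest play.* Now the last term of (11) is $\varphi_t(\epsilon_{k,t}-v)$. Let $\mathbb E^t$ denote expectation in the placebo group given $G,Q,h,\xi$ and the play up to the choice of $\theta_t$. Taylor's theorem, integration by parts and Lemma 3 give

$$\mathbb E^t\chi_t=\xi\tau\,\mathbb E^t\langle\varphi_t,\phi_{q_t}\rangle_{L^2(q_t)}+O(\tau^2)=\xi\tau\big(I_t+O(\alpha)\big).$$

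In conditional $L^2$ norm, the average in (11) is at most $\alpha+m^{-1/2}\le2\alpha$, because $\phi_{q_t}$ has mean zero. In the same norm, the last term is within $O(\alpha)$ of $\phi_{q_t}(\epsilon_{k,t})$. Thus

$$\mathbb E^t\chi_t^2\le I_t+O(\alpha).$$

By (9), $\varphi_t$ is within $\ell$ of $\langle e,\cdot\rangle$ plus a constant. The constant cancels in (11), so $\mathbb E^t\chi_t^4=O(1)$.

Put $\Lambda=\tau^2\sum_tI_t\le\alpha^2$, and let $H=\tau\sum_t(\chi_t-\mathbb E^t\chi_t)$, a sum of martingale differences. Then

$$\hat p=\xi\Lambda+H+O(\alpha^3),\qquad \mathbb E_1[\xi H]=0,\qquad \mathbb E_1H^2\le\mathbb E_1\Lambda+O(\alpha^3).$$

Burkholder's inequality states that $\mathbb E(\sum_t d_t)^4\le C\,\mathbb E(\sum_t d_t^2)^2$ for martingale differences $d_t$, with an absolute constant $C$. It gives $\mathbb E_1H^4=O(\alpha^4)$. Therefore

$$\mathbb E_1[\xi\hat p]=\mathbb E_1\Lambda+O(\alpha^3),\qquad \mathbb E_1\hat p^2\le\mathbb E_1\Lambda+O(\alpha^3),\qquad \mathbb E_1\hat p^4=O(\alpha^4).$$

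Since $\psi(x)^2\le x^2$ and $|x-\psi(x)|\le x^4$, these estimates and (12) yield

$$\mathbb E_1\Phi\ge2\mathbb E_1\Lambda-\mathbb E_1\Lambda-\mathbb E_1\Lambda-O(\alpha^3)=-O(\alpha^3). \tag{16}$$

*Step 4: Return to the original game.* The expected reward is $2(1+\ell^2)c\,\tau^{-2}(4+\mathbb E_1\Phi)$. By (14)–(16), in the auxiliary game,

$$\mathcal U_k-\mathcal U_k^{\rm honest}+c\,\mathbb E[T-n_T]\le O(\alpha)\,cT. \tag{17}$$

Let $\omega(\tau)$ be the total variation distance between the prior laws of $(G,Q,w)$ and $(G,Q,w+\tau e)$. Assumption 2, continuity of translation in $L^1$, and dominated convergence give $\omega(\tau)\to0$ as $\tau\to0$.

The initial laws of the two games differ by at most $\omega(\tau)$ in total variation. Every random variable averaged in (17) is $O(cT/\alpha^2)$. So (17) holds in the original game with right side

$$O\big(\alpha+\alpha^{-2}\omega(\alpha/\sqrt T)\big)\,cT.$$

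Choose $\alpha$ so that the first term contributes at most $\gamma cT/2$. Then choose $T_0$ so that the second does too for all $T\ge T_0$. ∎

## Appendix D: Proofs for Section 5

**Proof of Theorem 3.** Draw all private seeds in advance. Fix user $k$, and let $\nu$ be the number of signals he buys after round $t$ in equilibrium. Put $\bar\nu=\mathbb E\nu$ and $\rho_k=\mathbb E\|\tilde\theta_k-\mu\|^2$, which we may assume is finite.

Consider the following deviation. After round $t$, whenever his strategy would buy a signal at $\theta$, he instead draws one from $\mathcal N(\theta-\tilde\theta_k,I)$ at no cost. He then continues as if it were real. This saves $c\bar\nu$ in expectation.

Let $\mathcal G$ be generated by $\mu$, the seeds, and the play through the delivery of the messages in round $t+1$. Given $\mathcal G$, his reward is the same function of the subsequent real or simulated signals under both strategies. Their successive conditional laws differ only at his own draws. There they are unit-covariance Gaussians whose means are at distance $\|\tilde\theta_k-\mu\|$.

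By the chain rule, the conditional relative entropy of equilibrium play with respect to the deviation is $\frac12\|\tilde\theta_k-\mu\|^2\,\mathbb E[\nu\mid\mathcal G]$. Pinsker's inequality and Cauchy–Schwarz bound his expected loss of reward by

$$\frac{rT}2\,\mathbb E\Big[\|\tilde\theta_k-\mu\|\sqrt{\mathbb E[\nu\mid\mathcal G]}\Big]\le\frac{rT}2\sqrt{\rho_k\bar\nu}.$$

The equilibrium condition therefore implies

$$\bar\nu\le\frac{\lambda T}2\sqrt{\rho_k\bar\nu}+\gamma T\le\frac{\bar\nu}2+\frac{\lambda^2T^2\rho_k}8+\gamma T.$$

Rearranging and summing over $k$ proves the first inequality.

For the second, each signal is equivalent to an $\mathcal N(\mu,I)$ observation. Purchase decisions depend on $\mu$ only through earlier signals. Given all seeds and all $n$ purchased signals, $\mu$ is thus Gaussian with covariance $I/(\kappa+n)$. By Jensen's inequality,

$$\varepsilon\ge\mathbb E\frac d{\kappa+n}\ge\frac d{\kappa+N_T}.\qquad∎$$

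**Proof of Corollary 2.** (i) Under honest play, the iterates through round $T/2+1$ reveal the first $T/2$ average reports. These give an estimate with $\mathcal E_{T/2}=2d/(KT)$. Theorem 3 then requires $KT/2\le\lambda^2dT/2$.

(ii) We may assume $N_T>2K$. Let $t$ be the first round with $N_t\ge N_T/2$. Then $N_t<N_T/2+K<N_T$, so $t<T$. Theorem 3 gives

$$\frac{N_T}2-K\le\frac{C\lambda^2dKT^2}{2N_T}.$$

Hence $(N_T-2K)^2\le N_T(N_T-2K)\le C\lambda^2dKT^2$.

(iii) The two inequalities of Theorem 3 give

$$\frac{KT}C\le\kappa+Kt+2\gamma KT+\frac{\lambda^2}4KT^2\mathcal E_t.$$

Each of the first three terms on the right is at most $KT/(4C)$. Therefore $\mathcal E_t\ge1/(C\lambda^2T)$. ∎
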